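# An Interchange Proof of Strong Inequalities for Chance-Constrained Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixing set with a 0–1 knapsack describes one row of a chance-constrained program whose right-hand side has a finite discrete distribution. Zhao, Huang and Zeng introduced the $(T,\Pi_L,\mathbf s)$ inequalities for this set. They proved validity by partitioning the range of the continuous variable, counting the binary variables that can equal one on each part, and converting the counts into bounds on weighted sums. We give a short, self-contained proof of their validity theorem that needs none of these steps. We keep a violating point fixed and vary the permutation $\Pi_L$ that defines the inequality. One knapsack cover and one interchange then give a contradiction. The proof applies to arbitrary scenario probabilities and to all parameters allowed in the original theorem, and it works under a weaker cover condition.

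## 1 Introduction

A chance constraint asks that a random system of inequalities hold with a prescribed probability. With uncertainty confined to the right-hand side, the resulting program is

$$\min\left\{\mathbf c^T\mathbf x:\ \mathbb P\{\mathbf A\mathbf x\ge \mathbf h(\omega)\}\ge 1-\tau,\ \mathbf x\in X\right\},$$

where $X$ is a deterministic feasible set, $\mathbf A$ has $d$ rows and $0\le\tau<1$. We write $[i,j]=\{r\in\mathbb Z: i\le r\le j\}$. Assume that there are $n$ scenarios, and that scenario $i$ has probability $\pi_i$ and right-hand side $(h_{1i},\dots,h_{di})$, which is nonnegative after a translation. If a binary variable $z_i$ marks the scenarios that may be violated, the chance constraint takes the form (see [6, 7])

$$\mathbf y=\mathbf A\mathbf x,\qquad y_r\ge h_{ri}(1-z_i)\quad\forall r\in[1,d],\ i\in[1,n],\qquad \sum_{i=1}^n\pi_iz_i\le\tau. \tag{1}$$

Each row of (1) gives a *mixing set with 0–1 knapsack*,

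$$\mathcal K=\left\{(y,\mathbf z)\in\mathbb R_+\times\{0,1\}^n:\ \sum_{i=1}^n\pi_iz_i\le\tau,\quad y\ge h_i(1-z_i)\ \ \forall i\in[1,n]\right\},$$

where the scenarios are numbered so that $h_1\ge\dots\ge h_n\ge0$. A set $C\subseteq[1,n]$ is a *cover* if $\sum_{i\in C}\pi_i>\tau$. Thus, at any point of $\mathcal K$, every cover contains an index $i$ with $z_i=0$. Let $\nu$ be the largest $k\in[0,n]$ for which $[1,k]$ is not a cover, and let $p$ be the largest cardinality of a set that is not a cover. In particular, $[1,\nu+1]$ is a cover.

The polyhedral study of $\mathcal K$ starts from the star, or mixing, inequalities of Atamtürk et al. [2] and Günlük and Pochet [4],

$$y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}\ge h_{t_1}, \tag{2}$$

where $t_1<\dots<t_a$ and $h_{t_{a+1}}$ is read as $0$. These do not use the knapsack, and Kılınç-Karzan et al. [5] have identified them with polymatroid inequalities. Luedtke et al. [7] used the knapsack to raise the last level from $0$ to $h_{\nu+1}$ and, for equal probabilities, added terms in complemented variables $1-z_l$. Küçükyavuz [6] let the coefficients of these terms depend on a permutation, and Abdi and Fukasawa [1] developed the construction further for unequal probabilities. Zhao, Huang and Zeng [9] then introduced the $(T,\Pi_L,\mathbf s)$ inequalities to generalize these families; see also the journal version [10]. More recently, Davarnia and Rahimian [3] recovered several known families, and found new ones, through a bilinear reformulation and an aggregation procedure.

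The validity proofs closest to our work are those of [9] and [1]. Both fix the inequality and examine the possible levels of $y$. At each level they bound how many of the variables $z_l$ can equal one, and they deduce a bound on a weighted sum of these variables. Additional bookkeeping is needed because the level of $y$ already forces some of them to one.

In this paper we fix the point and change the inequality. The knapsack hypothesis of [9] depends on the set $L$ of complemented variables but not on its order. We may therefore choose, among the violated inequalities, one whose permutation puts the last zero of $\mathbf z$ as early as possible. The recursion for the coefficients then shows that this zero can be moved earlier still. Our subject is the validity theorem, Theorem 2.2 of [9]. The facet conditions and the lifting and blending procedures of that paper are separate results and are not treated here.

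Section 2 states the theorem, proves it in a slightly more general form and compares the two proofs. Section 3 contains closing remarks.

## 2 Strong inequalities derived from interchange

The result to be proved is the following. We allow $a=0$ and $q=0$, and empty sums are zero.

**Theorem 2.1 (Theorem 2.2 in [9])** *Let $m\in[1,\nu]$ and $q\in[0,p-m]$, and let $0\le s_1\le\dots\le s_{q+1}=\nu-m+1$ be integers. Let $\Pi_L=(l_1,\dots,l_q)$ be a permutation of a set $L\subseteq[1,n]$ with $l_j\ge m+1+s_j$ for all $j$. List $L$ also as $k_1,\dots,k_q$ with $\pi_{k_1}\ge\dots\ge\pi_{k_q}$, and assume that*

$$\sum_{i=1}^{m+s_j}\pi_i+\sum_{i=j}^q\pi_{k_i}>\tau\qquad\forall j\in[1,q]. \tag{3}$$

*Let $1\le t_1<\dots<t_{a+1}\le m+s_1$ with $T=\{t_1,\dots,t_a\}\subseteq[1,m]$, and let $f\le h_{m+s_1}$. Then*

$$y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}+(h_{t_{a+1}}-f)z_{t_{a+1}}+\sum_{j=1}^q\delta_j(1-z_{l_j})\ge h_{t_1} \tag{4}$$

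*is valid for $\mathcal K$, where $\delta_0=0$ and*

$$\delta_j=\max\Big\{\delta_{j-1},\ f-h_{m+s_{j+1}}-\sum_{i<j:\ l_i\ge m+1+s_j}\delta_i\Big\}\qquad\forall j\in[1,q]. \tag{5}$$

The next statement retains only the hypotheses that our argument uses.

**Theorem 2.2** *Let $L\subseteq[1,n]$ have $q$ elements, and let $c_1\le\dots\le c_q$ be integers. Call a permutation $\Pi=(l_1,\dots,l_q)$ of $L$ admissible if $l_j\ge c_j$ for all $j$. Suppose that $b_1,\dots,b_{q+1}\in[1,n]$ are such that*

$$[1,b_j]\cup\{l_j,\dots,l_q\}\ \text{ is a cover for every admissible }\Pi\text{ and every }j\in[1,q+1]. \tag{6}$$

*Let $1\le t_1<\dots<t_{a+1}\le b_1$ and $f\le h_{b_1}$. Then, for every admissible $\Pi$, inequality (4) is valid for $\mathcal K$, where $\delta_0=0$ and*

$$\delta_j=\max\Big\{\delta_{j-1},\ f-h_{b_{j+1}}-\sum_{i<j:\ l_i\ge c_j}\delta_i\Big\}\qquad\forall j\in[1,q]. \tag{7}$$

We first relate this statement to the earlier ones. Only the first item below is needed for Theorem 2.1.

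- **Theorem 2.1 is the case $b_j=m+s_j$, $c_j=b_j+1$.** With this choice $\Pi_L$ is admissible and (7) is (5). For any admissible permutation and any $j\le q$, the indices $l_j,\dots,l_q$ lie outside $[1,b_j]$. They weigh at least as much as the $q-j+1$ lightest elements of $L$, so (3) gives (6). For $j=q+1$, the set in (6) is the cover $[1,\nu+1]$.

- The journal version [10], as restated in [3, Proposition 5], uses the threshold $m+\min\{1+s_j,s_{j+1}\}$ in place of $m+1+s_j$, both in the condition on $l_j$ and in the sum in (5). This change corresponds to $b_j=m+s_j$ and $c_j=\min\{b_j+1,b_{j+1}\}$. Condition (6) still follows from (3), by downward induction on $j$. If $b_j<b_{j+1}$, the preceding argument applies. If $b_j=b_{j+1}$, the $j$th set in (6) contains the $(j+1)$st.

- Theorem 2.2 also gives facets that Theorem 2.1 does not, as the following example shows.

**Example 1** Let $h=(5,4,3,2,1)$, $\pi=\frac16(1,1,1,1,2)$ and $\tau=\frac23$. Take $L=\{3,5\}$, $(c_1,c_2)=(3,4)$ and $(b_1,b_2,b_3)=(2,3,5)$. The only admissible permutation is $(3,5)$, and the sets in (6) have weights $\frac56,\frac56,1$. With $a=0$, $t_1=1$ and $f=4$ we obtain

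$$y+z_1+(1-z_3)+3(1-z_5)\ge5.$$

This defines a facet of $\operatorname{conv}(\mathcal K)$, since it is tight at six affinely independent points, written as $y$ followed by the support of $\mathbf z$:

$$(5,\{3,5\}),\ (5,\{2,3,5\}),\ (5,\{3,4,5\}),\ (4,\{1,3,5\}),\ (3,\{1,2,5\}),\ (1,\{1,2,3,4\}).$$

To obtain it from Theorem 2.1 we would need $f=4$, $3\in L$ and $(\delta_1,\dots,\delta_q)=(0,\dots,0,1,3)$. Then (5) forces $m+s_q=3$, and (3) fails for $j=q$ because $\frac36+\frac16=\tau$.

**Proof of Theorem 2.2** Suppose that $(y,\mathbf z)\in\mathcal K$ violates (4) for some admissible permutation. This point stays fixed. For each admissible $\Pi$, put

$$D(\Pi)=\sum_{i=1}^q\delta_i(1-z_{l_i}),$$

where $0\le\delta_1\le\dots\le\delta_q$ are computed from $\Pi$ by (7).

All terms on the left of (4) are nonnegative, so $y<h_{t_1}$, which forces $z_{t_1}=1$. Subtract the coefficient of $z_{t_1}$ from both sides. If $a\ge1$, the right side becomes $h_{t_2}$, and the same reasoning gives $z_{t_2}=1$. After $a+1$ such subtractions we are left with

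$$y+D(\Pi)<f. \tag{8}$$

Let $j$ be the last position of $\Pi$ with $z_{l_j}=0$, and let $j=0$ if there is none. Among the admissible permutations satisfying (8), choose $\Pi$ with the smallest $j$.

The cover $[1,b_{j+1}]\cup\{l_{j+1},\dots,l_q\}$ contains a zero of $\mathbf z$, which must lie in $[1,b_{j+1}]$. Hence $y\ge h_{b_{j+1}}$, and (8) gives $0\le D(\Pi)<f-h_{b_{j+1}}$. Since $f\le h_{b_1}$, we have $j\ge1$, and (7) yields

$$D(\Pi)<\delta_j+\sum_{i<j:\ l_i\ge c_j}\delta_i .$$

Some term on the right is therefore missing from $D(\Pi)$. As $z_{l_j}=0$, there is a position $i<j$ with $l_i\ge c_j$ and $z_{l_i}=1$.

Interchange $l_i$ and $l_j$ to obtain $\Pi'$. Both indices are at least $c_j$, and hence at least each of $c_1,\dots,c_j$. So $\Pi'$ is admissible. It also has the same $\delta_1,\dots,\delta_j$, because these depend on the permutation only through comparisons of its entries with $c_1,\dots,c_j$. The positions after $j$ contribute to neither $D(\Pi)$ nor $D(\Pi')$. Thus

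$$D(\Pi')=D(\Pi)-\delta_j+\delta_i\le D(\Pi).$$

So $\Pi'$ satisfies (8) and its last zero comes before position $j$, contrary to the choice of $\Pi$. □

Together with the first item above, this proves Theorem 2.1 in full.

**Remark 1** The proof in [9] first treats several cases with $y\ge h_{m+s_1}$. It then finds $j$ with $h_{m+s_j}>y\ge h_{m+s_{j+1}}$, splits $D(\Pi_L)$ into four sums, proves a cardinality bound by contradiction, and compares two of the sums with the $q-j$ largest coefficients; see (11)–(16) there and the lines that follow. For the family in [1], the corresponding work is done by a validity criterion and a lemma that solves a knapsack problem at each level (Theorem 1 and Lemma 2 of the arXiv version). The proof above has no partition by levels, no cardinality bound and no maximization over subsets. It uses only that one cover contains a zero, and it compares only two coefficients.

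The cardinality bound is also the delicate step. As printed in (13) of [9], it reads $\sum_{i=1}^q z_{l_i}\le q-j$, and this can fail. Take $n=4$, equal probabilities, $\tau=\frac34$, strictly decreasing $h$, $m=1$, $\mathbf s=(1,2,3)$ and $\Pi_L=(3,4)$. The feasible point $y=h_4$, $\mathbf z=(1,1,1,0)$ has $j=q=2$ and $z_{l_1}+z_{l_2}=1$. The slip is repaired by counting only the indices $l_i>m+s_j$. Our proof never has to separate these indices from those forced to one.

**Remark 2** The reduction to (8) is the familiar telescoping behind the star inequalities (2). Considering the last zero corresponds to releasing variables fixed at one in the order $l_1,\dots,l_q$, as in sequential lifting [8]. Pairwise interchange is a standard device, and the facet proof of [9, Theorem 2.3], which follows [6], exchanges two coordinates of $\mathbf z$ to construct tight points. With unequal probabilities, exchanging coordinates of an arbitrary point may violate the knapsack. We apply the interchange to the permutation instead, so feasibility never has to be rechecked.

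## 3 Conclusion and future research

The validity of the $(T,\Pi_L,\mathbf s)$ inequalities follows from a symmetry of their coefficients: two of the first $j$ indices that both meet the $j$th threshold can be interchanged without changing $\delta_1,\dots,\delta_j$. The same argument proves validity under the weaker condition (6) and for any nondecreasing thresholds satisfying it.

The knapsack enters the proof only through the implication that $z_{l_j}=\dots=z_{l_q}=1$ forces $y\ge h_{b_j}$ for admissible permutations. In a joint chance constraint, the other rows and the set $X$ may force larger bounds of this kind. Whether such bounds give computationally useful cuts remains to be studied.
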